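# Sharing scenarios between the blocks of a partitioned chance constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioning the rows of a chance constraint lowers the cost of its scenario program, but the known guarantees require fresh scenarios for every block. We ask whether the blocks can share one data set. For an individual block the answer is no: a block of support rank two can be violated as often as a constraint of full rank. For the joint constraint the answer is yes. When each block uses an initial segment of one sample, we determine the exact worst-case distribution of the violation probability of a convex program, for all sample sizes and violation levels. It depends only on the sample sizes and the increments of the support rank, and it reduces to the beta distribution of Campi and Garatti when the sample sizes agree. Consequently, the guarantee of Frick, Sessa, Wood and Kamgarpour needs only as many scenarios as its most heavily sampled block, and holds with rank increments in place of ranks. We also give a bound for arbitrary overlaps, and show that a first-step bound used in scenario model predictive control can fail.

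*Key words:* chance constrained optimization; scenario approach; support rank; sample reuse.

## 1 Introduction

A chance constrained program (CCP) asks for a decision that satisfies an uncertain constraint with a prescribed probability. The scenario approach [2,3] replaces this requirement by finitely many sampled constraints. For convex programs its reliability is known exactly. With $n$ variables and $K$ scenarios, the worst-case violation probability is distributed as the $n$-th smallest of $K$ uniform random variables [3].

Several works sample different parts of the constraint at different rates. In [4], each of several constraints receives its own scenarios, in a number governed by its *support rank*. In [5], individual guarantees are added up to certify a joint chance constraint. Frick, Sessa, Wood and Kamgarpour [1] prove that the support rank is submodular, and optimize the partition of the rows into blocks. In [6], the joint violation probability is bounded more sharply than by a union bound, in terms of the numbers of support scenarios, for general non-degenerate decision schemes.

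The guarantees in [1,4,6] assume that different blocks have independent data. Results for a common sample address other situations. In [7], a cascade of programs is solved on the same scenarios. In [8], blockwise certificates from one sample are combined, provided that each is already known to be valid.

In this work we ask whether the blocks of [1] need separate data. The most economical alternative is *nested* sampling, in which a block that needs $K_i$ scenarios takes the first $K_i$ of a single sample. We obtain the following results.

1) We show that the guarantee for an individual block fails under nested sampling. For a block of support rank two, no sample size independent of the dimension restores it (Theorem 1).

2) We determine the worst-case distribution of the *joint* violation probability under nested sampling (Theorems 2 and 3). For convex programs the result is exact, and it needs no non-degeneracy assumption. It implies a stronger form of the joint guarantee of [1], although the blockwise statement from which that guarantee was derived no longer holds.

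3) We derive explicit sample sizes. They remain valid for every pattern of overlap if each block receives at most $n$ further scenarios (Corollary 1 and Proposition 1).

Several tools come from earlier work. Perturbing the constraints to remove degeneracy is due to [3], and the counting of support constraints follows [2,4]. Combining identities for all sample sizes through a dual function is the method of [9], used with several variables in [6]. The thinning argument for Proposition 1 is in the spirit of [10]. The new steps are an identity for scenarios that serve several blocks, a dual function that is exact for this identity, and the worst-case instances.

**Notation.** We write $\mathbb P$ for the distribution of the uncertainty, and $\Pr$ and $\mathbb E$ for probability and expectation over samples. The vector of ones is $\mathbf 1$, and $\partial_\ell$ is the partial derivative in the $\ell$-th coordinate. We set
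$$B(K,d,\epsilon):=\sum_{l=0}^{d-1}\binom Kl\epsilon^l(1-\epsilon)^{K-l}.$$

## 2 Shared scenarios for the partitioned program

We use the problem class of [1].

**Problem 1 (Mixed-integer convex CCP).**
$$\min_{(x,y)\in\mathcal V}\ c^\top x\quad\text{s.t.}\quad\mathbb P[f(x,y,w)\le0]\ge1-\epsilon .$$

Here $\epsilon\in(0,1)$ and $\mathcal V\subseteq\mathbb R^n\times\{0,1\}^b$. The sections $\mathcal X_y$ of $\mathcal V$ are compact and convex, and $\mathcal Y:=\{y:\mathcal X_y\neq\emptyset\}$. Each row $f_j$, $j\in\mathcal J:=\{1,\dots,r\}$, is real-valued, convex in $x\in\mathbb R^n$ and measurable in $w$.

### 2.1 Blocks and their scenarios

**Definition 1 (Support rank [1,4]).** For $\mathcal A\subseteq\mathcal J$, let $L_{\mathcal A}$ be the subspace of directions along which $f_j(\cdot,y,w)$ is constant for all $j\in\mathcal A$, $y\in\mathcal Y$ and $w$. The support rank is $\rho(\mathcal A):=n-\dim L_{\mathcal A}$.

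In [1] the subspace is defined through the maximum of the rows. The two definitions agree, and $\rho$ is monotone and submodular [1, Section 3.1].

Fix a partition $\mathcal P_1,\dots,\mathcal P_P$ of $\mathcal J$ and put $g_i:=\max_{j\in\mathcal P_i}f_j$. Let $w_1,w_2,\dots$ be i.i.d. scenarios. Block $i$ is assigned a deterministic set $\mathcal S_i$ of $K_i\ge1$ indices, and the scenario program is
$$\min_{(x,y)\in\mathcal V}\ c^\top x\quad\text{s.t.}\quad g_i(x,y,w_t)\le0\quad\text{for } t\in\mathcal S_i,\ i=1,\dots,P. \tag{1}$$
We number the blocks so that $K_1\le\dots\le K_P$. The sampling is *nested* if $\mathcal S_i=\{1,\dots,K_i\}$.

**Assumption 1.** For every $y\in\mathcal Y$ and every $N$, almost surely some $x\in\mathcal X_y$ satisfies $f(x,y,w_t)\le0$ for all $t\le N$.

For $b=0$ this is the usual feasibility assumption [3,4]. It is in force throughout, and Appendix B shows that dropping it costs one unit of rank. For each $y$ we take the minimizer of least Euclidean norm, and then select an optimal $y$ by any fixed rule. For the resulting solution $(x^\star,y^\star)$, let
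$$V_i^\star:=\mathbb P[g_i(x^\star,y^\star,w)>0],\qquad V^\star:=\mathbb P[\max_i g_i(x^\star,y^\star,w)>0].$$

When the sets $\mathcal S_i$ are disjoint, it is shown in [1, Section 2.2], building on [4,11], that
$$\Pr[V_i^\star>\epsilon_i]\le2^bB(K_i,\rho(\mathcal P_i),\epsilon_i). \tag{2}$$
A union bound then gives, for $\sum_i\epsilon_i\le\epsilon$,
$$\Pr[V^\star>\epsilon]\le2^b\sum_{i=1}^PB(K_i,\rho(\mathcal P_i),\epsilon_i). \tag{3}$$

### 2.2 The sharing problem

Disjoint sampling uses $\sum_iK_i$ scenarios, whereas nested sampling uses $K_P$. The proof of (2) conditions on the scenarios of the other blocks, so it does not apply to shared scenarios. A small linear program shows that (2) itself then fails.

**Example 1.** Maximize $x_1+x_2$ over $[-1,1]^2$, with $w$ uniform on $[-\frac12,\frac12]$ and
$$(f_1,f_2)=\begin{cases}(x_1,\ 2x_1+x_2)&\text{if }w>0,\\ (w-x_1,\ x_2-1)&\text{if }w\le0.\end{cases}$$
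The origin is always feasible, and the first row has support rank one. Let each row be a block, and let both use the same $K$ scenarios.

If no scenario is positive, then $x^\star=(1,1)$ and $V_1^\star=\frac12$. Otherwise $x_1^\star$ is the largest non-positive scenario, or $-\frac12$ if there is none, and $V_1^\star=|x_1^\star|$. For $0<\epsilon<\frac12$, we thus have $V_1^\star>\epsilon$ exactly when the sample misses $(0,\frac12]$ or misses $[-\epsilon,0]$. Hence
$$\Pr[V_1^\star>\epsilon]=(1-\epsilon)^K+2^{-K}-(\tfrac12-\epsilon)^K>B(K,1,\epsilon).$$
Integration gives $\mathbb EV_1^\star=\big(1+(K-1)2^{-K-1}\big)/(K+1)$, which exceeds $1/(K+1)$ for $K\ge2$.

From rank two on, the support rank of a block gives no protection at all.

**Theorem 1.** *Let $n\ge2$, $K_1\le K_2$ and $\epsilon\in(0,1)$. Consider nested sampling for all instances with $n$ variables, $b=0$ and two blocks, where $\rho(\mathcal P_1)=2$. Over these instances,*
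$$\sup\Pr[V_1^\star>\epsilon]\ge B(K_2,n,\epsilon),$$
*with equality if $K_1=K_2$. In particular, the supremum is one if $n>K_2$.*

**PROOF.** See Section 3.3. ∎

A joint guarantee for shared scenarios therefore cannot be obtained by adding up the bounds (2).

## 3 Exact guarantees for nested scenarios

Define the cumulative ranks and the *rank increments* by
$$\rho_0:=0,\qquad\rho_i:=\rho(\mathcal P_1\cup\dots\cup\mathcal P_i),\qquad d_i:=\rho_i-\rho_{i-1}.$$
Submodularity gives $d_i\le\rho(\mathcal P_i)$. Let $d:=\rho(\mathcal J)$, which we assume to be positive. For $h=1,\dots,d$, put
$$i(h):=\min\{i:\rho_i\ge h\},\qquad\kappa_h:=K_{i(h)}.$$
Thus $\kappa_1\le\dots\le\kappa_d$ lists each $K_i$ exactly $d_i$ times.

**Definition 2 (Scan variable).** Let $U_1,\dots,U_{K_P}$ be independent and uniform on $(0,1)$. Starting from $Z_0:=0$, set
$$Z_h:=\min\big(\{U_t:\ t\le\kappa_h,\ U_t>Z_{h-1}\}\cup\{1\}\big).$$
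The scan variable is $Z:=Z_d$, and its *gaps* are $\Delta_h:=Z_h-Z_{h-1}$.

In step $h$, the scan moves right until it meets one of the first $\kappa_h$ points.

**Theorem 2.** *Under nested sampling, for every $\epsilon\in(0,1)$,*
$$\Pr[V^\star>\epsilon]\le2^b\Pr[Z>\epsilon].$$

If all $K_i$ equal $K$, then $\Pr[Z>\epsilon]=B(K,d,\epsilon)$, and for $b=0$ we recover the bound of [3,4]. The next two subsections prove Theorem 2.

### 3.1 Distribution of the active constraints

We fix $y$, drop it from the notation, and *smooth* the program in two ways. The objective is replaced by a continuous, strictly convex function $F$. Each $g_i$ is replaced by $g_i-\eta\zeta_i$, where $\eta>0$ and $\zeta$ is uniform on $[0,1]^P$ and independent of $w$. We regard $\zeta$ as part of the uncertainty and keep the symbols $g_i$ and $w$. Appendix B transfers tail bounds from smoothed programs to (1), with the factor $2^b$.

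A pair $(i,t)$ stands for the constraint $g_i(x,w_t)\le0$. For a finite set $C$ of pairs, let $x(C)$ be the minimizer of $F$ over $\mathcal X$ under these constraints. Let $\operatorname{act}(C)$ be the set of pairs in $C$ that hold with equality at $x(C)$.

**Lemma 1.** *In a smoothed program, the following hold almost surely for all finite $C$.*

*(a) If $(i,t)\notin C$, then $g_i(x(C),w_t)\ne0$.*

*(b) For $A\subseteq C$, we have $\operatorname{act}(C)=A$ if and only if $\operatorname{act}(A)=A$ and $x(A)$ satisfies all constraints in $C$. In that case $x(C)=x(A)$.*

*(c) For each $i$, at most $\rho_i$ pairs in $\operatorname{act}(C)$ have block index at most $i$.*

**PROOF.** See Appendix A. ∎

Put $K_0:=0$, and say that scenario $t$ lies in *layer* $\ell(t)=\ell$ if $K_{\ell-1}<t\le K_\ell$. Such a scenario is used by the blocks $\ell,\dots,P$. Define
$$q_\ell(x):=\mathbb P[g_i(x,w)\le0\text{ for all }i\ge\ell].$$
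The vector $q(x)$ lies in $\mathcal Q:=\{q:0\le q_1\le\dots\le q_P\le1\}$, and $V^\star=1-q_1(x^\star)$. A fixed point $x$ satisfies all sampled constraints with probability $p_K(q(x))$, where
$$p_K(q):=\prod_{t\le K_P}q_{\ell(t)}=\prod_{\ell=1}^Pq_\ell^{K_\ell-K_{\ell-1}}.$$

A *type* is a list $\tau=((l_1,m_1),\dots,(l_k,m_k))$ of integer pairs with $0\le k\le d$, $1\le l_h\le m_h\le P$ and $m_h\ge i(h)$. Its differential operator is
$$D_\tau:=\prod_{h=1}^k(\partial_{l_h}+\dots+\partial_{m_h}).$$

**Lemma 2.** *For a smoothed program there are finite positive measures $\mu_\tau$ on $\mathcal Q$, independent of the sample sizes, with the following property. Under nested sampling with any $0\le K_1\le\dots\le K_P$, every bounded measurable $G$ satisfies*
$$\mathbb E\,G(q(x^\star))=\sum_\tau\int_{\mathcal Q}G\;D_\tau p_K\;d\mu_\tau. \tag{4}$$

**PROOF.** By Lemma 1(c), the active set involves $k\le d$ scenarios. List them in any of the $k!$ orders as $t_1,\dots,t_k$. The active set is then $A=\bigcup_h\mathcal R_h\times\{t_h\}$, where the $\mathcal R_h$ are non-empty sets of block indices. Put $m_h:=\min\mathcal R_h$. Again by Lemma 1(c), we need only consider tuples $\mathcal R$ for which the $h$-th smallest of $m_1,\dots,m_k$ is at least $i(h)$ for every $h$.

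Fix such a tuple, and fix the values $\omega=(\omega_1,\dots,\omega_k)$ of $w_{t_1},\dots,w_{t_k}$. These determine the point $x=x(A)$, whether $\operatorname{act}(A)=A$, and the numbers
$$l_h:=\min\{\ell\ge1:\ g_i(x,\omega_h)\le0\text{ for all }i\ge\ell\}\le P+1.$$
None of them depends on the positions $t_h$ or on the sample sizes.

By Lemma 1(b), $A$ is the active set exactly when:

- $\operatorname{act}(A)=A$;
- $l_h\le\ell(t_h)\le m_h$ for every $h$;
- $x$ satisfies the constraints imposed at all other scenarios.

In the second condition, the upper limit says that the pairs in $A$ are imposed. The lower limit says that $x$ satisfies everything imposed at $t_h$.

The third condition has conditional probability $\prod_{t\notin\{t_1,\dots,t_k\}}q_{\ell(t)}(x)$. By the product rule, its sum over all distinct positions allowed by the second condition is a derivative of $p_K$. Let $\Omega_{\mathcal R}$ be the set of $\omega$ for which $\operatorname{act}(A)=A$ and $l_h\le m_h$ for all $h$. We obtain
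$$\mathbb E\,G(q(x^\star))=\sum_{k=0}^d\frac1{k!}\sum_{\mathcal R}\int_{\Omega_{\mathcal R}}G(q(x))\Big[\prod_{h=1}^k(\partial_{l_h}+\dots+\partial_{m_h})\,p_K\Big](q(x))\,d\mathbb P^k(\omega).$$
Sorting the pairs $(l_h,m_h)$ by $m_h$ gives a type. Restrict $\mathbb P^k/k!$ to the $\omega\in\Omega_{\mathcal R}$ of type $\tau$, take the image under $\omega\mapsto q(x)$, and sum over $\mathcal R$. This defines $\mu_\tau$. ∎

Take $G=1$ in (4). Since $p_K$ ranges over all monomials, the identity
$$\sum_\tau\int_{\mathcal Q}D_\tau\phi\;d\mu_\tau=\phi(\mathbf 1) \tag{5}$$
holds for every polynomial $\phi$. Polynomials are dense in $C^d([0,1]^P)$ and the measures are finite. Hence (5) holds for every smooth function $\phi$ on $\mathbb R^P$.

### 3.2 Bounding the joint violation probability

We now construct the function to be inserted in (5). Let $\chi:\mathbb R\to[0,1]$ be smooth, non-decreasing and zero on $(-\infty,0]$. We also write $\chi$ for the function $q\mapsto\chi(q_1)$.

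Let $v_h\in\mathbb R^P$ have ones in its first $i(h)$ positions and zeros elsewhere. The derivative along $v_h$ is $D_h:=\partial_1+\dots+\partial_{i(h)}$. For $H\subseteq\{1,\dots,d\}$ and a polynomial $p$, put $D_H:=\prod_{h\in H}D_h$ and
$$(T_Hp)(q):=\int_{[0,\infty)^H}(\chi\,D_Hp)\Big(q-\sum_{h\in H}s_hv_h\Big)\,ds,\qquad T_\emptyset p:=\chi p .$$
The integrand vanishes when $\sum_hs_h\ge q_1$. Thus $T_Hp$ is smooth and can be differentiated under the integral.

**Lemma 3.** *Let $p$ have non-negative coefficients, and let $\phi:=T_{\{1,\dots,d\}}p$. Then $D_\tau\phi\le\chi\,D_\tau p$ on $\mathcal Q$ for every type $\tau$.*

**PROOF.** We use three facts, valid for all $H$ and all $p$ with non-negative coefficients:
$$\partial_\ell T_Hp=T_H\partial_\ell p\ \ (\ell\ge2),\qquad D_hT_Hp=T_{H\setminus h}D_hp\ \ (h\in H),\qquad T_Hp\le\chi p\ \text{ on }\mathcal Q. \tag{6}$$
The first holds because $\chi$ depends only on $q_1$. The second is the fundamental theorem of calculus in $s_h$.

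The third follows by induction on $|H|$. If $q\in\mathcal Q$ and $0\le s\le q_1$, then $q-sv_h\in\mathcal Q$. Moreover, $D_hp$ has non-negative coefficients. For $h\in H$, the induction hypothesis and the monotonicity of $\chi$ give
$$\begin{aligned}(T_Hp)(q)&=\int_0^{q_1}(T_{H\setminus h}D_hp)(q-sv_h)\,ds\le\chi(q_1)\int_0^{q_1}(D_hp)(q-sv_h)\,ds\\&=\chi(q_1)\big(p(q)-p(q-q_1v_h)\big)\le\chi(q_1)\,p(q).\end{aligned}$$

Now consider the $h$-th factor of $D_\tau$. If $l_h\ge2$, it is a sum of operators $\partial_\ell$ with $\ell\ge2$. If $l_h=1$, it is $D_h$ plus a possibly empty sum of such operators, because $m_h\ge i(h)$. Therefore $D_\tau$ is a sum of terms $D_HE$, where $E$ is a product of operators $\partial_\ell$ with $\ell\ge2$. For each term, (6) gives
$$D_HE\phi=T_{\{1,\dots,d\}\setminus H}(D_HEp)\le\chi\,D_HEp\quad\text{on }\mathcal Q.$$
Summing the terms proves the claim. ∎

**PROOF of Theorem 2.** Consider a smoothed program, and apply Lemma 3 to $p=p_K$. By (4) and (5),
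$$\mathbb E\chi(1-V^\star)=\sum_\tau\int\chi\,D_\tau p_K\,d\mu_\tau\ \ge\ \sum_\tau\int D_\tau\phi\,d\mu_\tau=\phi(\mathbf 1).$$

It remains to identify $\phi(\mathbf 1)$. On the event $Z<1$, the scan selects distinct indices $t_1,\dots,t_d$ with $t_h\le\kappa_h$. It selects these indices with gaps $s_1,\dots,s_d$ exactly when $U_{t_h}=s_1+\dots+s_h$ for all $h$, and every other $U_t$ avoids the gaps with $\kappa_h\ge t$.

For a given $t$, this avoidance has probability $1-\sum_{h:\kappa_h\ge t}s_h$, which is coordinate $\ell(t)$ of $\mathbf 1-\sum_hs_hv_h$. We sum over $t_1,\dots,t_d$ using the product rule. On $\{s>0:\sum_hs_h<1\}$, the gaps thus have density
$$(D_1\cdots D_d\,p_K)\Big(\mathbf 1-\sum_hs_hv_h\Big). \tag{7}$$
Since $\chi(0)=0$, it follows that $\phi(\mathbf 1)=\mathbb E\chi(1-Z)$.

Let $\chi$ converge pointwise to the indicator of $[1-\epsilon,\infty)$. Dominated convergence gives $\Pr[V^\star\le\epsilon]\ge\Pr[Z\le\epsilon]$. Appendix B completes the proof. ∎

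### 3.3 Worst-case instances

The bound cannot be improved at any violation level. For small levels, it cannot be improved even if the whole function $\rho$ is known.

**Theorem 3.** *Consider nested sampling with given $K_1\le\dots\le K_P$.*

*(i) For all increments $d_1,\dots,d_P$ and all $\epsilon\in(0,1)$, the supremum of $\Pr[V^\star>\epsilon]$ over instances with $b=0$ and these increments equals $\Pr[Z>\epsilon]$.*

*(ii) For every instance and partition, there is an instance with $b=0$ and the same support rank function such that $\Pr[V^\star>\epsilon]=\Pr[Z>\epsilon]$ for all $\epsilon<1/d$.*

**PROOF.** (i) We build a convex program that carries out the scan. Let $M\ge2$ and let $w$ be uniform on $\{0,\dots,M-1\}$. For integers $z\ge0$, put
$$\Gamma(z,w):=Mz^2+\psi(z,w),\qquad\psi(z,w):=\begin{cases}w&\text{if }w<(z\bmod M),\\0&\text{otherwise.}\end{cases}$$
Interpolate $\Gamma(\cdot,w)$ linearly between integers, and extend it as a constant to $z<0$. Since $0\le\psi\le M-1$, its first differences on the non-negative integers are at least $1$, and its second differences are at least $2$. It is therefore convex and non-decreasing.

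Take $n=d$ and the rows
$$f_h(x,w):=\Gamma(x_{h-1},w)-x_h,\qquad h=1,\dots,d,$$
where $x_0:=M-1$ is a constant. Place row $h$ in block $i(h)$, and give each block with $d_i=0$ the constant row $-1$. The first $h$ rows are constant exactly along the directions whose first $h$ coordinates vanish. Hence the increments are as prescribed.

We minimize $\sum_hx_h$ over $[0,R_d]^d$, where $R_0:=M$ and $R_h:=MR_{h-1}^2+M$. The point $(R_1,\dots,R_d)$ is always feasible. By monotonicity of $\Gamma$, the feasible set has a coordinatewise least element, and this is the unique solution:
$$x_h^\star=M(x_{h-1}^\star)^2+\xi_h,\qquad\xi_h:=\max\big(\{w_t:t\le\kappa_h,\ w_t<\xi_{h-1}\}\cup\{0\}\big),$$
with $\xi_0:=M-1$. Row $h$ is violated exactly when $\xi_h<w<\xi_{h-1}$. Thus $MV^\star$ differs from $\xi_0-\xi_d$ by at most $d$.

Realize the scenarios as $w_t=\lfloor M(1-U_t)\rfloor$. Almost surely, for all large $M$ they are distinct and lie in $\{1,\dots,M-2\}$. Then $\xi_h=\lfloor M(1-Z_h)\rfloor$ for $h\ge1$, so $V^\star\to Z$ as $M\to\infty$. Fatou's lemma gives $\liminf_M\Pr[V^\star>\epsilon]\ge\Pr[Z>\epsilon]$, and Theorem 2 gives the reverse inequality.

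(ii) Write $L_j:=L_{\{j\}}$. Extending a basis block by block, we find a basis $a_1,\dots,a_d$ of $L_{\mathcal J}^\perp=\sum_jL_j^\perp$ such that $a_h\in L_{j(h)}^\perp$ for some row $j(h)\in\mathcal P_{i(h)}$. We maximize $\sum_ha_h^\top x$ over
$$\mathcal X:=\{x\in L_{\mathcal J}^\perp:\ 0\le a_h^\top x\le1/d\text{ for all }h\}.$$
Let $w=(h,u)$ be uniform on $\{1,\dots,d\}\times[0,1/d]$, and let $R>\max_{\mathcal X}\|x\|$. For $j\ne j(h)$, put $f_j(x,w):=\operatorname{dist}(x,L_j)-R$. For $j=j(h)$, take the maximum of this expression and $a_h^\top x-u$.

Row $j$ is constant exactly along $L_j$, so $\rho$ is unchanged. The origin is always feasible. The number $s_h:=a_h^\top x^\star$ is the smallest $u$ among those of the first $\kappa_h$ scenarios that have label $h$, or $1/d$ if there is none. Moreover, $V^\star=\sum_hs_h$. The count that led to (7) shows that $s$ has density (7) on $(0,1/d)^d$. Integrating over $\sum_hs_h\le\epsilon$ proves the claim. ∎

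**PROOF of Theorem 1.** Use the instance from part (i) with $n$ rows. Let $\mathcal P_1:=\{n\}$ and $\mathcal P_2:=\{1,\dots,n-1\}$. The integer $x_{n-1}^\star$ encodes all of $\xi_1,\dots,\xi_{n-1}$, because
$$\xi_h=x_h^\star\bmod M,\qquad x_{h-1}^\star=\sqrt{\lfloor x_h^\star/M\rfloor}.$$
In row $n$ only, redefine $\psi(z,w)$ to be $0$ if $z$ encodes such a list and $w$ belongs to it, and to be $w$ otherwise. Convexity and monotonicity used only $0\le\psi\le M-1$, so they are preserved. Row $n$ involves only $x_{n-1}$ and $x_n$, and $\Gamma$ grows quadratically, so its support rank is two.

For large $M$, the numbers $\xi_1,\dots,\xi_{n-1}$ are the $n-1$ largest of $w_1,\dots,w_{K_2}$, where this list is padded with zeros if necessary. Hence $\xi_n:=\max_{t\le K_1}\psi(x_{n-1}^\star,w_t)$ is at most the $n$-th largest. Row $n$ is violated by every $w>\xi_n$ other than $\xi_1,\dots,\xi_{n-1}$.

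It follows that $\liminf_MV_1^\star$ is at least the $n$-th smallest of $U_1,\dots,U_{K_2}$, read as $1$ if $n>K_2$. That variable exceeds $\epsilon$ with probability $B(K_2,n,\epsilon)$, and Fatou's lemma gives the lower bound. For $K_1=K_2$, equality follows from $V_1^\star\le V^\star$ and Theorem 2. ∎

### 3.4 Explicit sample sizes

The gaps of the scan are dependent. The following lemma compares them with independent variables.

**Lemma 4.** *For all $s\in[0,1]^d$, we have $\Pr[\Delta_h\ge s_h\text{ for all }h]\le\prod_h(1-s_h)^{\kappa_h}$.*

**PROOF.** See Appendix A. ∎

**Corollary 1.** *Under nested sampling, the following hold.*

*(i) If $\epsilon_i>0$ and $\sum_i\epsilon_i\le\epsilon$, then $\Pr[V^\star>\epsilon]\le2^b\sum_iB(K_i,d_i,\epsilon_i)$. In particular, (3) remains valid.*

*(ii) If $b=0$, then $\mathbb EV^\star\le m:=\sum_id_i/(K_i+1)$.*

*(iii) For $0<\theta<K_1$,*
$$\Pr[V^\star>\epsilon]\le2^be^{-\theta\epsilon}\prod_{i=1}^P(1-\theta/K_i)^{-d_i}. \tag{8}$$
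*Consequently, $\Pr[V^\star>\epsilon]\le\beta$ whenever*
$$\frac e{e-1}\Big(\frac{\ln(2^b/\beta)}{K_1}+\sum_{i=1}^P\frac{d_i}{K_i}\Big)\le\epsilon. \tag{9}$$

**PROOF.** By Theorem 2, it suffices to bound $Z$.

(i) Split $(0,\sum_i\epsilon_i]$ into consecutive intervals of lengths $\epsilon_1,\dots,\epsilon_P$. Suppose that, for every $i$, the $i$-th interval contains at least $d_i$ of $U_1,\dots,U_{K_i}$. Induction then gives $Z_{\rho_i}\le\epsilon_1+\dots+\epsilon_i$. The $i$-th condition fails with probability $B(K_i,d_i,\epsilon_i)$. Finally, (3) follows from $d_i\le\rho(\mathcal P_i)$.

(ii) Lemma 4 gives $\mathbb E\Delta_h\le1/(\kappa_h+1)$.

(iii) Let $\lambda$ be the measure on $[0,\infty)$ consisting of a unit atom at zero and the density $\theta e^{\theta s}$. Then $e^{\theta\Delta_h}=\lambda([0,\Delta_h])$. By Fubini's theorem and Lemma 4,
$$\mathbb Ee^{\theta Z}\le\prod_h\int e^{-\kappa_hs}\,d\lambda(s)=\prod_h(1-\theta/\kappa_h)^{-1}.$$
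Markov's inequality gives (8). For (9), take $\theta=(1-e^{-1})K_1$ and use $-\ln(1-(1-e^{-1})z)\le z$, which holds on $[0,1]$ by convexity. ∎

The explicit condition used in [1] amounts to
$$\frac e{e-1}\sum_{i=1}^P\frac{\ln(2^bP/\beta)+\rho(\mathcal P_i)-1}{K_i}\le\epsilon.$$
In (9), the confidence level and the binary variables are paid for only once. So is each direction that several blocks constrain.

No other assignment of scenarios can improve much on (ii). Let $w=(w^1,\dots,w^d)$ be uniform on $[0,1]^d$, and minimize $\sum_hx_h$ over $[0,1]^d$ with the row $w^h-x_h$ in block $i(h)$. For any sets $\mathcal S_i$, including disjoint ones, the coordinates of $x^\star$ are independent. Hence
$$\mathbb EV^\star=1-\prod_h\frac{\kappa_h}{\kappa_h+1}\ge1-e^{-m}\ge m-\tfrac12m^2.$$

The explicit bounds also extend to sampling that is not nested.

**Proposition 1.** *Let the sets $\mathcal S_i$ overlap arbitrarily, and let $K_1>d$. Then Corollary 1(iii) holds with every $K_i$ replaced by $K_i-d$.*

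**PROOF.** See Appendix A. ∎

## 4 Case studies

We first apply the bounds to an example from [1]. We then examine a control scheme in which scenarios are shared by construction.

### 4.1 A sparse constraint with one dense row

The example in [1, Section 2.3] has 99 linear rows on the same 10 variables and one row on all 100 variables, with $b=0$, $\epsilon=0.05$ and $\beta=10^{-3}$. The two blocks have ranks $(10,100)$ and increments $(10,90)$. The scenario program has $990K_1+100K_2$ non-zero coefficients.

| Design | $K_1$ | $K_2$ | Scenarios | Non-zeros |
|---|---|---|---|---|
| No partition [1] | 3351 | 3351 | 3351 | 3,652,590 |
| Disjoint [1] | 1051 | 6746 | 7797 | 1,715,090 |
| Nested, Corollary 1(i) | 1051 | 6113 | 6113 | 1,651,790 |
| Nested, bound (8) | 900 | 4800 | 4800 | 1,371,000 |

The first three rows use the fact that $K\ge\frac e{e-1}\frac1\epsilon(\ln\frac1\beta+d-1)$ implies $B(K,d,\epsilon)\le\beta$ [12]. In the second and third rows, $\epsilon$ and $\beta$ are split equally between the blocks.

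In the last row we take $\theta=560$. The logarithm of the bound (8) is then
$$-28+10\ln\tfrac{900}{340}+90\ln\tfrac{4800}{4240}<-7.1<\ln10^{-3}.$$
This design uses 38% fewer scenarios and 20% fewer non-zeros than the disjoint one. Part of the gain comes from tuning $\theta$, so the third row is the direct comparison.

### 4.2 Scenario model predictive control

In [13], an input sequence is optimized subject to state constraints along $K$ sampled disturbance trajectories. Lemma 12 and equation (12) of the arXiv version concern the probability of violating the state constraint at the first step. For a scalar input and no scenario removal, they state that this probability exceeds $\epsilon$ with probability at most $(1-\epsilon)^K$, and that its mean is at most $1/(K+1)$.

The proof appeals to [4]. However, the first disturbance of each trajectory also enters the constraints of later steps, so the steps share scenarios. Consider the system with state $s\in\mathbb R^4$, input $u\in[-1,1]$, disturbance $w$ uniform on $[-\frac12,\frac12]$, and dynamics
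$$s^+=\begin{cases}(s_3+u,\ s_4+u,\ -1,\ 2u)&\text{if }w>0,\\ (s_3+w-u,\ s_4+u,\ -1,\ -1)&\text{if }w\le0.\end{cases}$$
It is affine in $(s,u)$ with random coefficients, as required in [13]. Take the constraints $s_1\le0$ and $s_2\le0$, the stage cost $|1-u|$, horizon two and the initial state $(0,0,0,-1)$.

The constraint on $s_2$ at the first step and the constraint on $s_1$ at the second step always hold. The other two are the rows of Example 1, with $x=(u_0,u_1)$ and $w$ the first disturbance. The tail bound therefore fails for every $\epsilon\in(0,\frac12)$, and the mean bound fails for every $K\ge2$.

The excess in this example is small, and we make no claim about closed-loop averages. By [4], both bounds hold if the first-step constraint has its own scenarios, used nowhere else in the constraints or the cost.

## 5 Conclusions

We have shown that sharing scenarios removes the support rank guarantee for individual blocks but preserves the guarantee for the joint constraint. For nested sampling of convex programs, we identified the exact worst-case distribution of the violation probability. A partitioned scenario program can thus be built from one data set, with sample sizes determined by rank increments.

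We do not claim that the factor $2^b$ is tight. We also do not know the exact distribution for general overlaps, or whether the $d$ additional scenarios in Proposition 1 are needed.

## References

[1] D. Frick, P. G. Sessa, T. A. Wood and M. Kamgarpour. Exploiting structure of chance constrained programs via submodularity. arXiv:1801.03258, 2018.

[2] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102(1), 2005.

[3] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3), 2008.

[4] G. Schildbach, L. Fagiano and M. Morari. Randomized solutions to convex programs with multiple chance constraints. *SIAM Journal on Optimization*, 23(4), 2013.

[5] N. Kariotoglou, K. Margellos and J. Lygeros. On the computational complexity and generalization properties of multi-stage and stage-wise coupled scenario programs. *Systems & Control Letters*, 94, 2016.

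[6] S. Garatti, A. Falsone, L. Manieri, A. Carè, M. C. Campi and M. Prandini. Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553, 2026.

[7] K. Margellos, M. Prandini and J. Lygeros. On the connection between compression learning and scenario based single-stage and cascading optimization problems. *IEEE Transactions on Automatic Control*, 60(10), 2015.

[8] G. C. Calafiore. Bridging conformal prediction and scenario optimization: discarded constraints and modular risk allocation. arXiv:2603.19396, 2026.

[9] M. C. Campi and S. Garatti. Wait-and-judge scenario optimization. *Mathematical Programming*, 167(1), 2018.

[10] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

[11] P. Mohajerin Esfahani, T. Sutter and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Transactions on Automatic Control*, 60(1), 2015.

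[12] T. Alamo, R. Tempo, A. Luque and D. R. Ramirez. Randomized methods for design of uncertain systems: sample complexity and sequential algorithms. *Automatica*, 52, 2015.

[13] G. Schildbach, L. Fagiano, C. Frei and M. Morari. The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations. *Automatica*, 50(12), 2014. arXiv:1307.5640.

## A Auxiliary proofs

**PROOF of Lemma 1.** (a) If $(i,t)\notin C$, then $x(C)$ does not depend on the perturbation $\zeta_i$ of scenario $t$. Given all other variables, at most one value of this perturbation yields equality. There are only countably many choices of $C$ and $(i,t)$.

(b) Suppose that $\operatorname{act}(C)=A$. The remaining constraints are strict at $x(C)$. Hence $x(C)$ is a local minimizer under $A$ alone, and by convexity a global one. This gives $x(A)=x(C)$ and both stated conditions.

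Conversely, if $x(A)$ is feasible for $C$, then $x(C)=x(A)$. By (a), no pair outside $A$ is active there, so $\operatorname{act}(C)=\operatorname{act}(A)=A$.

(c) Suppose that $k=\rho_i+1$ active pairs $a_1,\dots,a_k$ have block index at most $i$. Put $x_0:=x(C)$ and $x_l:=x(C\setminus\{a_l\})$. By (a) we have $x_l\ne x_0$, so $F(x_l)<F(x_0)$ for $l\ge1$.

Let $L:=L_{\mathcal P_1\cup\dots\cup\mathcal P_i}$. The images of $x_0,\dots,x_k$ are $\rho_i+2$ points in the $\rho_i$-dimensional space $\mathbb R^n/L$. By Radon's theorem, $\{0,\dots,k\}$ splits into non-empty sets $I\not\ni0$ and $I'$ with the following property: some convex combinations $\bar x$ of $\{x_l\}_{l\in I}$ and $\bar x'$ of $\{x_l\}_{l\in I'}$ satisfy $\bar x-\bar x'\in L$.

The point $\bar x\in\mathcal X$ satisfies all constraints in $C$, except possibly the $a_l$ with $l\in I$. These hold at $\bar x'$ and are invariant along $L$, so they hold at $\bar x$ too. Thus $\bar x$ is feasible and $F(\bar x)<F(x_0)$, a contradiction. ∎

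**PROOF of Lemma 4.** We may assume $\sum_hs_h\le1$, since the event is otherwise empty. We prove a more general claim by induction on the number $d$ of steps.

Let $S$ be a finite index set and let $\Lambda\ge\sum_hs_h$. Run the scan on points $(U_t)_{t\in S}\in(0,\Lambda)^S$, with $\Lambda$ in place of $1$. We claim that the configurations with $\Delta_h\ge s_h$ for all $h$ have volume at most
$$\prod_{t\in S}\Big(\Lambda-\sum_{h:\kappa_h\ge t}s_h\Big). \tag{10}$$

This is clear for $d=0$. For $d\ge1$, put
$$k:=|\{t\in S:t\le\kappa_1\}|,\qquad s':=\sum_{h\ge2}s_h,\qquad\sigma_t:=\sum_{h\ge2:\,\kappa_h\ge t}s_h.$$
Note that $\sigma_t=s'$ for $t\le\kappa_1$.

If $k=0$, then $\Delta_1=\Lambda$ and all later gaps vanish. The set is then empty unless $s'=0$, in which case (10) is the full volume.

If $k\ge1$, one of these $k$ points lies at $Z_1=z\in[s_1,\Lambda-s']$, and the other $k-1$ lie above $z$. Each point with $t>\kappa_1$ lies either below or above $z$. Apply the induction hypothesis to the points in $(z,\Lambda)$, and sum over the choices of which points lie there. The volume is at most
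$$\int_{s_1}^{\Lambda-s'}k(\Lambda-z-s')^{k-1}\prod_{t\in S,\,t>\kappa_1}\big(z+(\Lambda-z-\sigma_t)\big)\,dz=(\Lambda-s_1-s')^k\prod_{t\in S,\,t>\kappa_1}(\Lambda-\sigma_t),$$
which is (10).

Finally, take $\Lambda=1$ and $S=\{1,\dots,K_P\}$, and apply $1-\sum s_h\le\prod(1-s_h)$ to each factor of (10). ∎

**PROOF of Proposition 1.** By Appendix B, it suffices to consider a smoothed program. Put $K_i':=K_i-d$, fix $0<\theta<K_1'$, and let $\gamma:=\prod_i(1-\theta/K_i')^{d_i}$. Let $C$ be the set of imposed pairs. Using independent uniform variables $U_t$, also independent of the scenarios, define the thinned set
$$C':=\{(i,t)\in C:\ U_t>\theta/K_i'\}.$$

Fix $A\subseteq C$ that obeys the counts in Lemma 1(c), and let $\mathcal T$ be its set of scenario indices. Then $|\mathcal T|\le d$, and
$$\Pr[A\subseteq C']=\prod_{t\in\mathcal T}\min_{i:(i,t)\in A}\Big(1-\frac\theta{K_i'}\Big)\ge\prod_{(i,t)\in A}\Big(1-\frac\theta{K_i'}\Big)\ge\gamma.$$
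The last step holds because the $h$-th smallest block index in $A$ is at least $i(h)$.

Condition on $w_{\mathcal T}:=(w_t)_{t\in\mathcal T}$, which fixes $x=x(A)$. Let $\bar V_i$ be the probability that $i$ is the largest index of a block violated by $x$. The violation probability of $x$ is $V(x)=\sum_i\bar V_i$. For $t\notin\mathcal T$, let $\pi_t$ and $\pi_t'$ be the probabilities that $x$ satisfies the constraints at $t$ in $C$ and in $C'$, respectively.

Suppose that the largest block violated at $w_t$ is $i$, that $t\in\mathcal S_i$, and that $U_t\le\theta/K_i'$. Then $x$ violates $C$ at $t$. It satisfies $C'$ at $t$, because all blocks up to $i$ are deleted there. Therefore
$$\sum_{t\notin\mathcal T}(\pi_t'-\pi_t)\ge\theta\sum_i\bar V_i\frac{|\mathcal S_i\setminus\mathcal T|}{K_i'}\ge\theta V(x).$$
Since $ze^{-z}$ increases on $[0,1]$, we have $\pi_t'\ge\pi_te^{\pi_t'-\pi_t}$. It follows that $\prod_t\pi_t'\ge e^{\theta V(x)}\prod_t\pi_t$.

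We claim that
$$\gamma\,e^{\theta V(x)}\Pr[\operatorname{act}(C)=A\mid w_{\mathcal T}]\le\Pr[\operatorname{act}(C')=A\mid w_{\mathcal T}].$$
By Lemma 1(b), the left side vanishes unless $\operatorname{act}(A)=A$ and $x$ satisfies the constraints of $C$ at all $t\in\mathcal T$. In that case the two conditional probabilities are $\prod_t\pi_t$ and $\Pr[A\subseteq C']\prod_t\pi_t'$, and the claim follows from the bounds above.

Taking expectations and summing over $A$ gives $\gamma\,\mathbb Ee^{\theta V^\star}\le1$. Markov's inequality yields (8) with $K_i'$ in place of $K_i$, and (9) follows as before. ∎

## B From smoothed programs to the mixed-integer case

Fix $y\in\mathcal Y$, and let $x_y^\star$ be the least-norm solution of (1) with this $y$. Put $F_\alpha(x):=c^\top x+\alpha\|x\|^2$ for $\alpha>0$. Let $x^\alpha$ minimize $F_\alpha$ under the original sampled constraints, and let $x^{\alpha,\eta}$ minimize it under the perturbed ones. All limits below are taken along sequences.

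The perturbation enlarges the feasible set. Hence every limit point of $x^{\alpha,\eta}$ as $\eta\downarrow0$ has objective value at most $F_\alpha(x^\alpha)$. It also satisfies the original constraints, so $x^{\alpha,\eta}\to x^\alpha$ by uniqueness and compactness.

Next, $F_\alpha(x^\alpha)\le F_\alpha(x_y^\star)$ and $c^\top x^\alpha\ge c^\top x_y^\star$ imply $\|x^\alpha\|\le\|x_y^\star\|$. They also imply that every limit point of $x^\alpha$ as $\alpha\downarrow0$ is optimal. Thus $x^\alpha\to x_y^\star$.

A constraint that is strictly violated at the limit of a sequence is violated eventually along it. Let $V$ and $V^\eta$ denote the violation probabilities of the original and the perturbed constraints. Fatou's lemma gives
$$V(x^\alpha)\le\liminf_{\eta\downarrow0}V^\eta(x^{\alpha,\eta}),\qquad V(x_y^\star)\le\liminf_{\alpha\downarrow0}V(x^\alpha).$$
We apply Fatou's lemma again, now over the sample. Any upper bound on $\Pr[V^\eta(x^{\alpha,\eta})>\epsilon]$ that is uniform in $\alpha$ and $\eta$ then also bounds $\Pr[V(x_y^\star)>\epsilon]$. The solution of (1) is one of the at most $2^b$ points $(x_y^\star,y)$. A union bound over $y$, as in [1,11], gives the factor $2^b$.

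Finally, suppose that Assumption 1 fails. Divide $g_i(\cdot,y,w)$ by $1+\max_{\mathcal X_y}|g_i(\cdot,y,w)|$, introduce a variable $\sigma\in[0,1]$, and replace $g_i$ by $g_i-\sigma$. The new program is always feasible. Its first $i$ blocks are invariant along a subspace of codimension $\rho_i+1$, which is the only property of the ranks used in the upper bounds.

Take the strictly convex objective $F_\alpha(x)+\lambda\sigma^2$. Whenever the original program with this $y$ is feasible, the minimizer converges to $(x^\alpha,0)$ as $\lambda\to\infty$. Apply the argument above with the limits $\eta\downarrow0$, $\lambda\to\infty$ and $\alpha\downarrow0$, in this order. With $d_1$ and $d$ increased by one, the tail bounds in terms of rank increments then hold for the event that (1) is feasible and $V^\star>\epsilon$.
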